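# On linear allocation of log-concave risk vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost when a $d$-dimensional risk is shared among $n\ge2$ traders by linear contracts instead of optimal ones. Assume that the risk vector and the traders' scenario measures are log-concave. For max-correlation risk measures we show that a linear allocation, computed from covariance matrices alone, has a total risk loading at most $C\sqrt{\min\{d,\log n\}}$ times the minimal one. This order is sharp. In particular, for a fixed number of traders the factor is bounded independently of the dimension. We also find the sharp order for coherent risk measures generated by several log-concave scenarios, and give an upper bound for convex ones. The proof constructs a common lower bound of the scenario measures in convex order. It uses stochastic localization and a recent third moment bound of Letwin.

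*Key words:* Optimal risk allocations, linear contracts, max-correlation risk measure, convex order, log-concavity

*AMS classification:* 91G05, 60E15, 52A23

## 1 Introduction

In this paper we compare optimal allocations of a risk vector with linear ones. Let $L^2_d$ be the space of square integrable random vectors in $\mathbb R^d$ on an atomless probability space. For a law $\mu$ with finite second moments, the *max-correlation risk measure* of Rüschendorf (2006) is

$$\Psi_\mu(\xi)=\sup\{E\,\tilde\xi\cdot Y\mid \tilde\xi\sim\xi,\ Y\sim\mu\},\qquad \xi\in L^2_d. \tag{1.1}$$

We consider $n\ge2$ traders with law invariant convex risk measures

$$\Psi_i(\xi)=\sup_{\mu\in A_i}\big(\Psi_\mu(\xi)-\alpha_i(\mu)\big),\qquad 1\le i\le n. \tag{1.2}$$

The *scenario measures* $\mu\in A_i$ have mean $\mathbf 1=(1,\dots,1)$, and the penalties $\alpha_i:A_i\to[0,\infty)$ have infimum $0$. The case $\alpha_i=0$ is called *coherent*. Scenario measures are usually taken on $\mathbb R^d_+$. Our upper bounds do not need this restriction, and our counterexamples satisfy it.

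Since $\Psi_i(\xi+c)=\Psi_i(\xi)+c\cdot\mathbf 1$ for constant $c$, the mean of a portfolio $X$ contributes the same amount to the total risk of every allocation. We therefore assume $EX=0$, so that the total risk is the total loading. The minimal total risk is

$$R(X)=\inf\Big\{\sum_{i=1}^n\Psi_i(\xi_i)\ \Big|\ \xi_i\in L^2_d,\ \sum_{i=1}^n\xi_i=X\Big\}. \tag{1.3}$$

Restricting to *linear allocations*, the matrix version of quota share contracts, gives

$$R_{\rm lin}(X)=\inf\Big\{\sum_{i=1}^n\Psi_i(B_iX)\ \Big|\ B_i\in\mathbb R^{d\times d},\ \sum_{i=1}^nB_i=I\Big\}. \tag{1.4}$$

Optimal risk sharing goes back to Borch (1962). For $d=1$, problem (1.3) has comonotone solutions, typically made of layers (see Jouini et al. (2008) and Filipović and Svindland (2008)). Comonotonicity of risk vectors was studied by Ekeland et al. (2012) and Carlier et al. (2012). Kiesel and Rüschendorf (2010) characterized the solutions of (1.3) by comonotonicity with respect to a joint worst case scenario measure. For dilations of one risk measure they showed that a proportional allocation is optimal, as Barrieu and El Karoui (2005) had done for $d=1$. In general, however, the joint scenario measure is only given implicitly. One obstacle is that laws with a given mean do not form a lattice under convex order when $d\ge2$ (see Müller and Scarsini (2006)).

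Our aim is to determine how far linear allocations can be from optimal when the risk measures are unrelated to each other. We have not found this question in the literature. Assume that $X$ and all scenario measures are log-concave. For coherent risk measures with at most $s$ scenarios each, we prove that the worst ratio $R_{\rm lin}(X)/R(X)$ is, up to absolute constants,

$$\sqrt{\min\big\{d,\ \log\big(n\min\{s,d\}\big)\big\}}. \tag{1.5}$$

Thus two traders with one scenario each gain at most a constant factor from nonlinear contracts, however many risks the portfolio contains. With many scenarios they can gain a factor of order $\sqrt{\log d}$, and no more. If either log-concavity assumption is dropped, the ratio is unbounded already for $d=1$ and $n=2$.

The main step is to construct a substitute for the joint worst case scenario measure. We use the stochastic localization of Eldan (2013), with a matrix control as in Eldan (2016) and Eldan et al. (2020), together with the third moment bound of Letwin (2026). Potentials given by traces of powers come from Eldan (2013) and Chen (2021). The idea of controlling most eigenvalues of the covariance process, instead of all of them, appears in Guan (2024) and Paouris and Pathak (2026). The idea of moving in a subspace which avoids the critical constraints is that of Lovett and Meka (2015). Gaussian comparisons and convex order minorants are also the subject of the preprints [A] and [B], which we do not use. Our addition is one control for many measures, chosen along a flag of subspaces. It gives a logarithmic dependence on the number of measures, with no dependence on the dimension or on the covariance of $X$.

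Section 2 collects the tools. In Section 3 we reduce the upper bound to the existence of a common lower bound in convex order, which is constructed in Section 4. Section 5 shows that (1.5) is sharp, and Section 6 contains examples.

## 2 Some notions on convex order and log-concave measures

We write $\|M\|_1$ for the sum of the singular values of a matrix, $\|M\|_{HS}$ for its Hilbert–Schmidt norm, and $\preceq$ for the positive semidefinite order. A *contraction* is a $d\times d$ matrix of operator norm at most $1$. Recall that $\|M\|_1=\max_U\operatorname{tr}(U^TM)$ over all contractions $U$, and that an orthogonal $U$ attains the maximum.

We write $Y\le_{\rm cx}\mu$ if $E\varphi(Y)\le\int\varphi\,d\mu$ for all convex $\varphi:\mathbb R^d\to\mathbb R$. It suffices to test Lipschitz convex functions. By Strassen (1965), $Y\le_{\rm cx}\mu$ if and only if, on an extension of the space, there is $Y'\sim\mu$ with $E(Y'\mid Y)=Y$. Choosing $Y'$ conditionally independent of $\xi$ given $Y$, we get

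$$Y\le_{\rm cx}\mu\quad\Longrightarrow\quad E\,\xi\cdot Y\le\Psi_\mu(\xi),\qquad\xi\in L^2_d. \tag{2.1}$$

By the symmetry of (1.1), $\Psi_\mu(\xi)$ is also increasing in $\xi$ with respect to convex order.

A law is *log-concave* if it has a log-concave density on the affine hull of its support. It is *isotropic* if it has mean $0$ and covariance $I$. Let $\Gamma_\mu$ denote the covariance of $\mu$. A log-concave $\mu$ with mean $a$ is the law of $a+\Gamma_\mu^{1/2}Z$ for an isotropic log-concave $Z$ in $\mathbb R^d$. If $\Gamma_\mu$ is singular, one gives $Z$ an independent standard normal component in the kernel.

For any coupling of isotropic vectors $W$ and $Z$, the matrix $E\,WZ^T$ is a contraction. This gives the covariance bound (see Gelbrich (1990))

$$\Psi_\mu(MW)\le\|\Gamma_\mu^{1/2}M\|_1\qquad\text{for isotropic }W. \tag{2.2}$$

If $Z$ is isotropic log-concave and $|\theta|=1$, then $\theta\cdot Z$ has a density bounded by $1$, and $P(\theta\cdot Z\ge0)\ge1/e$ (see Lovász and Vempala (2007, Section 5)). The density bound implies $E(\theta\cdot Z)^+=\frac12E|\theta\cdot Z|\ge\frac18$.

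**Lemma 2.1** *If $\nu$ is isotropic log-concave, $EV=0$ and $|V|\le1/30$, then $V\le_{\rm cx}\nu$.*

**Proof:** Let $\varphi$ be convex. After subtracting an affine function we may assume $\varphi\ge\varphi(0)=0$. Let $|v|\le1/30$. Then $\varphi\ge\varphi(5v)$ on a closed half-space containing $5v$. This half-space has measure at least $1/e-1/6\ge1/5$. Hence $\int\varphi\,d\nu\ge\varphi(5v)/5\ge\varphi(v)$. □

The following result is the one deep input of the paper. It is derived from Theorem 1.2 of Letwin (2026) in the proof of Theorem 1.1 there; see also Bizeul et al. (2026).

**Theorem 2.2 (Third moment bound, Letwin)** *For every isotropic log-concave $Z$ in $\mathbb R^d$ and every $\theta\in\mathbb R^d$,*

$$\big\|E[(\theta\cdot Z)ZZ^T]\big\|_{HS}^2\le8|\theta|^2. \tag{2.3}$$

Replacing $8$ by another absolute constant would change only the numerical constants below.

## 3 Near optimality of linear allocations

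Let $\Sigma$ be the covariance of $X$. Guided by (2.2) we define

$$f_i(M)=\sup_{\mu\in A_i}\big(\|\Gamma_\mu^{1/2}M\|_1-\alpha_i(\mu)\big),\qquad S(X)=\inf\Big\{\sum_{i=1}^nf_i(B_i\Sigma^{1/2})\ \Big|\ \sum_{i=1}^nB_i=I\Big\}. \tag{3.1}$$

This is a finite dimensional convex problem. The risk vector and the scenarios enter it only through their covariances and the penalties.

**Theorem 3.1 (Near optimality of linear allocations)** *Let $\Psi_1,\dots,\Psi_n$, $n\ge2$, be as in (1.2) with log-concave scenario measures, and let $X\in L^2_d$ be centered and log-concave. Put*

$$N=\sum_{i=1}^n\min\{|A_i|,\,d^2+1\},\qquad\lambda=2400\sqrt{\min\{d,\log N\}}. \tag{3.2}$$

*Then the infimum in (3.1) is attained, and every minimizer $(B_i)$ satisfies*

$$R(X)\le R_{\rm lin}(X)\le\sum_{i=1}^n\Psi_i(B_iX)\le S(X)\le R(\lambda X). \tag{3.3}$$

*In the coherent case $R(\lambda X)=\lambda R(X)$. For max-correlation risk measures, $N=n$.*

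**Proof:** Write $X\sim\Sigma^{1/2}W$ with $W$ isotropic log-concave. The first two inequalities in (3.3) hold by definition, and the third follows from (2.2).

We next dualize (3.1). For $K\in\mathbb R^{d\times d}$ let

$$g_i(K)=\inf\Big\{\sum_jt_j\alpha_i(\mu_j)\ \Big|\ K=\sum_jt_j\Gamma_{\mu_j}^{1/2}U_j\Big\}, \tag{3.4}$$

where the infimum is over finite convex combinations with $\mu_j\in A_i$ and contractions $U_j$. Terms with the same scenario can be merged. By Carathéodory's theorem (Rockafellar (1970, Corollary 17.1.3)), it therefore suffices to use $\min\{|A_i|,d^2+1\}$ terms.

The function $g_i$ is proper and convex, and its conjugate is $f_i$. Its domain is convex and symmetric, so it contains $0$ in its relative interior. By Rockafellar (1970, Theorem 16.4),

$$\min\Big\{\sum_if_i(M_i)\ \Big|\ \sum_iM_i=\Sigma^{1/2}\Big\}=\sup_K\Big(\operatorname{tr}(\Sigma^{1/2}K)-\sum_ig_i(K)\Big). \tag{3.5}$$

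The left side is at most $S(X)$. Conversely, let $(M_i)$ attain the minimum, and let $\Pi$ be the orthogonal projection onto the range of $\Sigma$. Using the pseudo-inverse, put $B_i=M_i(\Sigma^{1/2})^++\frac1n(I-\Pi)$. Then $\sum_iB_i=I$ and $f_i(B_i\Sigma^{1/2})=f_i(M_i\Pi)\le f_i(M_i)$. Thus $S(X)$ is attained and equals (3.5).

It remains to turn a matrix $K$ into a scenario common to all traders. For this we use the following proposition, which is proved in Section 4.

**Proposition 3.2** *Let $N\ge2$, let $\nu_1,\dots,\nu_N$ and the law of $W$ be isotropic log-concave on $\mathbb R^d$, and let $U_1,\dots,U_N$ be contractions. For every $D\in\mathbb R^{d\times d}$ there is a centered square integrable $V$, coupled with $W$, such that*

$$U_lV\le_{\rm cx}\nu_l\quad(1\le l\le N),\qquad E\,W\cdot DV\ge\frac{\|D\|_1}{2400\sqrt{\min\{d,\log N\}}}. \tag{3.6}$$

**Continuation of the proof of Theorem 3.1:** Let $K$ lie in the domain of every $g_i$. Take representations $K=\sum_jt_{ij}\Gamma_{\mu_{ij}}^{1/2}U_{ij}$ as in (3.4), with at most $N$ pairs $(i,j)$ altogether. Write $\mu_{ij}$ as the image of an isotropic log-concave $\nu_{ij}$ under $z\mapsto\mathbf 1+\Gamma_{\mu_{ij}}^{1/2}z$.

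Apply Proposition 3.2 to the $\nu_{ij}$, the $U_{ij}$ and $D=\Sigma^{1/2}K$. Put $v(x)=E(V\mid\Sigma^{1/2}W=x)$, and define on the original space

$$Y=\mathbf 1+Kv(X),\qquad Y_{ij}=\mathbf 1+\Gamma_{\mu_{ij}}^{1/2}U_{ij}v(X).$$

By Jensen's inequality $Y_{ij}\le_{\rm cx}\mu_{ij}$. Moreover $\sum_jt_{ij}Y_{ij}=Y$ for every $i$. For an allocation $(\xi_i)$ of $\lambda X$, (2.1) now gives

$$\Psi_i(\xi_i)\ge\sum_jt_{ij}\big(\Psi_{\mu_{ij}}(\xi_i)-\alpha_i(\mu_{ij})\big)\ge E\,\xi_i\cdot Y-\sum_jt_{ij}\alpha_i(\mu_{ij}).$$

On the other hand, by (3.6),

$$\sum_iE\,\xi_i\cdot Y=\lambda E\,W\cdot\Sigma^{1/2}KV\ge\|\Sigma^{1/2}K\|_1\ge\operatorname{tr}(\Sigma^{1/2}K).$$

Summing over $i$ and optimizing the representations yields $R(\lambda X)\ge\operatorname{tr}(\Sigma^{1/2}K)-\sum_ig_i(K)$. By (3.5), $R(\lambda X)\ge S(X)$. □

## 4 Common lower bounds in convex order

A bounded law cannot dominate a nondegenerate normal law in convex order. The next theorem shows that $N$ isotropic log-concave laws do dominate, at scale $1/\sqrt{\log N}$, a common vector which is close to a normal one in every direction.

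**Theorem 4.1 (Common lower bound)** *Let $\nu_1,\dots,\nu_N$ be isotropic log-concave laws on $\mathbb R^d$, let $U_1,\dots,U_N$ be contractions, and let $0<\delta\le1$. Put $p=\lceil\log(4N/\delta)\rceil$ and $\varepsilon=1/(9\sqrt p)$. Then there is a pair $(V,G)$, with $V$ centered and $G$ standard normal, such that*

$$\varepsilon U_lV\le_{\rm cx}\nu_l\quad(1\le l\le N), \tag{4.1}$$

$$E(V-G)(V-G)^T\preceq\delta I. \tag{4.2}$$

We first construct the control of the localization process. Fix $D\succeq0$, $D\ne0$, and use orthonormal coordinates in which $D$ is diagonal with decreasing entries. Let $\mathcal E_k$ be the span of the first $k$ basis vectors, and let $\Pi_k$ be the orthogonal projection onto it. Then

$$D=\sum_{k=1}^dw_k\Pi_k,\qquad w_k\ge0,\qquad\operatorname{tr}D=\sum_{k=1}^dkw_k.$$

Write $M^{[k]}$ for the upper left $k\times k$ block of $M$. For a tuple $J=(J_1,\dots,J_N)$ of positive semidefinite matrices put

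$$\Phi(J)=8^{-p}\sum_{l=1}^N\sum_{k=1}^dw_k\operatorname{tr}\big[(J_l^{[k]})^p\big]. \tag{4.3}$$

**Lemma 4.2** *For every $\eta>0$ there is a locally Lipschitz map $J\mapsto\sigma(J)$, with values in the symmetric matrices, such that*

$$0\preceq\sigma\preceq I,\qquad\sigma J_l\sigma\preceq9I\quad(1\le l\le N),\qquad\operatorname{tr}[D(I-\sigma)]\le\Phi(J)+\eta. \tag{4.4}$$

**Proof:** Fix $J$, and choose $\gamma\in(8,9)$ which is not an eigenvalue of any $J_l^{[k]}$. Let $n_{lk}$ be the number of eigenvalues of $J_l^{[k]}$ above $\gamma$. Then $n_{lk}\le8^{-p}\operatorname{tr}[(J_l^{[k]})^p]$.

The form $q_l(x,y)=x^T(J_l-\gamma I)y$ is nondegenerate on each $\mathcal E_k$. The Gram–Schmidt procedure therefore gives a $q_l$-orthogonal basis $v_1,\dots,v_d$ with $\mathcal E_k=\operatorname{span}(v_1,\dots,v_k)$ for all $k$. Let $F_l$ be the span of those $v_j$ with $q_l(v_j,v_j)<0$. Then $x^TJ_lx\le\gamma|x|^2$ on $F_l$. By Sylvester's law of inertia, $\dim(F_l\cap\mathcal E_k)=k-n_{lk}$ for all $k$ simultaneously.

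Let $\Pi_F$ be the orthogonal projection onto $F=\bigcap_lF_l$. We have $\Pi_FJ_l\Pi_F\preceq\gamma I$ and

$$\operatorname{tr}(\Pi_k\Pi_F)\ge\dim(F\cap\mathcal E_k)\ge k-\sum_ln_{lk}.$$

Hence $\operatorname{tr}[D(I-\Pi_F)]\le\Phi(J)$. Since $\gamma<9$ and $\eta>0$, the constant matrix $\Pi_F$ satisfies (4.4) on a neighbourhood of $J$.

For fixed $J$ the conditions (4.4) are convex in $\sigma$, the second being $\|J_l^{1/2}\sigma\|\le3$ in operator norm. A locally finite, locally Lipschitz partition of unity thus combines the local choices into the required map. □

**Proof of Theorem 4.1:** In Steps 1–4 we assume that the $\nu_l$ have compact support.

*Step 1: The process.* Fix $D$ as above, and take $\sigma$ from Lemma 4.2 with $\eta=\frac\delta4\operatorname{tr}D$. For $b_l\in\mathbb R^d$ and symmetric $Q_l$, consider the probability measure proportional to

$$\exp\big(b_l\cdot x-\tfrac12x^TQ_lx\big)\,\nu_l(dx). \tag{4.5}$$

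Its mean $a_l$ and its positive definite covariance $\Gamma_l$ are smooth functions of $(b_l,Q_l)$. Put

$$J_l=U_l^T\Gamma_l^{-1}U_l,\qquad\sigma=\sigma(J_1,\dots,J_N),\qquad C_l=\tfrac13\Gamma_l^{-1}U_l\sigma.$$

With one standard Brownian motion $\beta$ in $\mathbb R^d$, consider the system

$$db_l=C_l\,d\beta+C_lC_l^Ta_l\,dt,\qquad dQ_l=C_lC_l^T\,dt,\qquad b_l(0)=0,\quad Q_l(0)=0.$$

Its coefficients are locally Lipschitz, so it has a solution up to an explosion time. For $r>Nd$, let $\tau_r$ be the first time at which $\sum_l\operatorname{tr}\Gamma_l^{-1}$ reaches $r$. As long as this sum is at most $r$ the coefficients are bounded. Hence the solution stopped at $\tau_r$ is defined for all times.

Let $\nu_{l,t}$ be the measure (4.5) at time $t$. It is log-concave because $Q_l\succeq0$. We drop the index $l$ for the moment. By Itô's formula the density $\rho_t=d\nu_t/d\nu$ satisfies

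$$d\rho_t(x)=\rho_t(x)\,(x-a)^TC\,d\beta. \tag{4.6}$$

Taking first and second moments gives

$$da=\Gamma C\,d\beta=\tfrac13U\sigma\,d\beta,\qquad d\Gamma=\Gamma^{1/2}\Big(\sum_jH_j\,d\beta_j-\Theta\Theta^Tdt\Big)\Gamma^{1/2}. \tag{4.7}$$

Here $\Theta=\Gamma^{1/2}C$ and $H_j=\int zz^T(z\cdot\Theta e_j)\,\nu_t(dx)$, where $z=\Gamma^{-1/2}(x-a)$.

*Step 2: The inverse covariance.* By (4.4), $\Theta^T\Theta=\frac19\sigma J_l\sigma\preceq I$. Under $\nu_t$ the vector $z$ is isotropic log-concave. For $\theta\in\mathbb R^d$ put $M_\theta=\int(\theta\cdot z)zz^Td\nu_t$. Then $H_j\theta=M_\theta\Theta e_j$, and Theorem 2.2 gives

$$\sum_j|H_j\theta|^2=\|M_\theta\Theta\|_{HS}^2\le8|\theta|^2.$$

Thus $\sum_jH_j^2\preceq8I$. From (4.7) we obtain

$$d\Gamma^{-1}=\Gamma^{-1/2}\Big(-\sum_jH_j\,d\beta_j+\Delta\,dt\Big)\Gamma^{-1/2},\qquad\Delta=\Theta\Theta^T+\sum_jH_j^2\preceq9I.$$

Fix a $d\times k$ matrix $M$ and an integer $q\ge1$. Put $L=M^T\Gamma^{-1/2}$ and $\Xi=L^TL$. Then $M^T\Gamma^{-1}M=LL^T$ and $L^T(LL^T)^mL=\Xi^{m+1}$. Hence the drift of $\operatorname{tr}[(M^T\Gamma^{-1}M)^q]=\operatorname{tr}\Xi^q$ equals

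$$q\operatorname{tr}(\Xi^q\Delta)+\frac q2\sum_j\sum_{m=1}^{q-1}\operatorname{tr}(\Xi^mH_j\Xi^{q-m}H_j).$$

In an eigenbasis of $\Xi$, the inequality $x^my^{q-m}\le\frac mqx^q+\frac{q-m}qy^q$ for $x,y\ge0$ shows that $\operatorname{tr}(\Xi^mH_j\Xi^{q-m}H_j)\le\operatorname{tr}(\Xi^qH_j^2)$. The drift is therefore at most

$$\big(9q+4q(q-1)\big)\operatorname{tr}\Xi^q\le9q^2\operatorname{tr}\Xi^q.$$

So $e^{-9q^2t}\operatorname{tr}\Xi^q$, stopped at $\tau_r$, is a nonnegative supermartingale, and

$$E\operatorname{tr}\big[(M^T\Gamma_l^{-1}(t\wedge\tau_r)M)^q\big]\le e^{9q^2t}\operatorname{tr}\big[(M^TM)^q\big]. \tag{4.8}$$

The choice $M=I$, $q=1$ gives $P(\tau_r\le t)\le Nde^{9t}/r$. Hence $\tau_r\to\infty$ almost surely and the solution is global. By Fatou's lemma, (4.8) holds without stopping.

Now let $q=p$, and let $M$ consist of the first $k$ columns of $U_l$. For $t\le T:=1/(9p)$ we get $E\operatorname{tr}[(J_l^{[k]}(t))^p]\le e^pk$. Since $8>e^2$,

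$$E\,\Phi(J(t))\le Ne^{-p}\operatorname{tr}D\le\tfrac\delta4\operatorname{tr}D,\qquad t\le T. \tag{4.9}$$

*Step 3: A pair for the given $D$.* Define

$$G=T^{-1/2}\beta_T,\qquad V=T^{-1/2}\int_0^T\sigma\,d\beta.$$

Then $V$ is centered, and by (4.7), $a_l(T)=\frac13\sqrt T\,U_lV=\varepsilon U_lV$. For convex $\varphi$, (4.6) shows that $\int\varphi\,d\nu_{l,t}$ is a bounded martingale. Jensen's inequality gives

$$E\varphi(a_l(T))\le E\int\varphi\,d\nu_{l,T}=\int\varphi\,d\nu_l,$$

which is (4.1). Using Itô's isometry, $(I-\sigma)^2\preceq I-\sigma$, (4.4) and (4.9), we also get

$$E(V-G)^TD(V-G)=\frac1T\int_0^TE\operatorname{tr}[D(I-\sigma)^2]\,dt\le\frac\delta2\operatorname{tr}D. \tag{4.10}$$

*Step 4: All directions at once.* Consider all joint laws of $(V,G)$ for which $G$ is standard normal, $V$ is centered and square integrable, and (4.1) holds. They form a convex set. Hence the corresponding matrices $E(V-G)(V-G)^T$ form a nonempty convex set $\mathcal C$.

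Suppose that $\mathcal C$ does not meet the open convex set of symmetric matrices $M\prec\delta I$. Then there is a symmetric $D\ne0$ with $\operatorname{tr}(DM)\le\operatorname{tr}(DM')$ for all $M\prec\delta I$ and $M'\in\mathcal C$. This forces $D\succeq0$ and $\operatorname{tr}(DM')\ge\delta\operatorname{tr}D$ on $\mathcal C$, contradicting (4.10). So (4.2) can be achieved.

*Step 5: General supports.* Condition $\nu_l$ on the ball of radius $r$, then center it and normalize its covariance. The resulting isotropic log-concave laws $\nu_l^r$ satisfy $\int\varphi\,d\nu_l^r\to\int\varphi\,d\nu_l$ for Lipschitz $\varphi$ as $r\to\infty$. The corresponding pairs $(V_r,G_r)$ are bounded in $L^2$. Along a subsequence they converge in law, and expectations of Lipschitz functions converge as well. The limit is centered and satisfies (4.1). It satisfies (4.2) by Fatou's lemma. □

**Proof of Proposition 3.2:** By polar decomposition, replacing $W$ by an orthogonal image, we may assume $D\succeq0$. We give two constructions and use the better one.

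For the first, apply Theorem 4.1 to the law of $W$ alone, with $U_1=I$ and $\delta=1/4$. This gives a pair $(V',G)$ and the constant $\varepsilon'=1/(9\sqrt3)\ge1/16$. By Strassen's theorem we can realize $W$ so that $E(W\mid V',G)=\varepsilon'V'$. By (4.2) and the Cauchy–Schwarz inequality, $|E(V'-G)\cdot DG|\le\frac12\operatorname{tr}D$. Hence

$$E\,W\cdot DG=\varepsilon'E\,V'\cdot DG\ge\tfrac1{32}\operatorname{tr}D.$$

Next apply Theorem 4.1 to the $\nu_l$ and $U_l$ with $\delta=64^{-2}$. Glue the resulting pair $(V'',G)$ to $(W,G)$ along $G$. Then $|E\,W\cdot D(V''-G)|\le\frac1{64}\operatorname{tr}D$. Here $p=\lceil\log(2^{14}N)\rceil\le17\log N$. The vector $V=V''/(9\sqrt p)$ satisfies $U_lV\le_{\rm cx}\nu_l$ and

$$E\,W\cdot DV\ge\frac{\operatorname{tr}D}{576\sqrt p}\ge\frac{\operatorname{tr}D}{2400\sqrt{\log N}}.$$

For the second construction, use orthonormal coordinates in which $D$ is diagonal, and put

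$$V_j=\frac{1_{\{W_j>0\}}-P(W_j>0)}{30\sqrt d}.$$

Then $|U_lV|\le1/30$, so $U_lV\le_{\rm cx}\nu_l$ by Lemma 2.1. Since $EW_j^+\ge1/8$, we have $E\,W\cdot DV\ge\operatorname{tr}D/(240\sqrt d)$. □

## 5 Sharpness

Let $\Lambda(n,d,s)$ be the least constant such that $R_{\rm lin}(X)\le\Lambda(n,d,s)R(X)$ for all centered log-concave $X\in L^2_d$ and any $n$ coherent risk measures with at most $s$ log-concave scenarios each.

**Theorem 5.1 (Sharp order)** *For $n\ge2$, $d\ge1$ and $1\le s\le\infty$, let $\ell$ be the quantity (1.5). Then*

$$\ell/17\le\Lambda(n,d,s)\le3400\,\ell.$$

*The lower bound already holds for normal, possibly degenerate, risk vectors and scenario measures with compact support in $\mathbb R^d_+$.*

**Proof:** The upper bound follows from Theorem 3.1, because $N\le(n\min\{s,d\})^2$.

For the lower bound, write $\Psi_Z$ for (1.1) with $\mu$ the law of $Z$. For $h>0$,

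$$\Psi_{\mathbf 1+hZ}(\xi)=E\xi\cdot\mathbf 1+h\Psi_Z(\xi). \tag{5.1}$$

We may therefore work with bounded centered scenarios. Replacing each of them by $\mathbf 1+hZ$, with one small $h$, gives scenario measures on $\mathbb R^d_+$ and multiplies both $R$ and $R_{\rm lin}$ by $h$.

Fix $k\ge1$ and a $\frac12$-net $\theta_1,\dots,\theta_m$ of the unit sphere of $\mathbb R^k$ with $m\le5^k$. Its convex hull contains the ball of radius $\frac12$. Hence there are measurable functions $c_l\ge0$ with

$$x=\sum_lc_l(x)\theta_l,\qquad\sum_lc_l(x)\le2|x|.$$

Let $G$ be standard normal in $\mathbb R^k$ and let $Z$ be uniform on $[-1,1]^k$. Choose orthogonal matrices $O_l$ with $O_le_1=\theta_l$, and put $Z_l=O_lZ$. We claim that

$$\Psi_{Z_l}(c_l(G)\theta_l)\le Ec_l(G),\qquad\Psi_{Z_l}(BG)\ge\|B\|_1/\sqrt\pi\quad\text{for all }B\in\mathbb R^{k\times k}. \tag{5.2}$$

The first inequality holds since $|\theta_l\cdot Z_l|\le1$. For the second, let $O$ be orthogonal and realize the coordinates of $Z$ as $2F_0((OG)_j)-1$, where $F_0$ is the standard normal distribution function. Then $E\,ZG^T=O/\sqrt\pi$, so $E\,BG\cdot Z_l=\operatorname{tr}(B^TO_lO)/\sqrt\pi$. Maximizing over $O$ proves (5.2).

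*Many traders.* Take $X=G$ and $m$ traders with risk measures $\Psi_{Z_l}$. The allocation $\xi_l=c_l(G)\theta_l$ gives $R(X)\le2\sqrt k$. By (5.2) and the triangle inequality, $R_{\rm lin}(X)\ge k/\sqrt\pi$. The ratio is at least $\sqrt k/4$.

*Two traders.* Write vectors in $(\mathbb R^k)^m$ as $\xi=(\xi^1,\dots,\xi^m)$, and let $X=(G,0,\dots,0)$. Put $u_l=Ec_l(G)+\sqrt k/m$, so that $\sum_lu_l\le3\sqrt k$. Define

$$\Psi_1(\xi)=\max_l\frac{\Psi_{Z_l}(\xi^l)}{u_l},\qquad\Psi_2(\xi)=\Psi_Z\Big(\sum_l\xi^l\Big).$$

The first trader has $m$ log-concave scenarios, the $l$-th being $Z_l/u_l$ in block $l$ and zero elsewhere. The second has the single scenario $(Z,\dots,Z)$. Giving the blocks $c_l(G)\theta_l$ to the first trader and the remainder to the second shows that $R(X)\le1$.

In a linear allocation the first trader receives blocks $B^lG$. By (5.2) the total risk is at least

$$\frac{\sum_l\|B^l\|_1}{3\sqrt{\pi k}}+\frac{\|I-\sum_lB^l\|_1}{\sqrt\pi}\ge\frac{k}{3\sqrt{\pi k}}\ge\frac{\sqrt k}6.$$

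*Conclusion.* By subadditivity, repeating a trader changes neither $R$ nor $R_{\rm lin}$. The same is true if zero coordinates are appended to $X$ and to the centered scenarios. So the first example applies with $k_1=\min\{d,\lfloor\log_5n\rfloor\}$, and the second with $k_2=\lfloor\log_{10}\min\{s,d\}\rfloor$, whenever these numbers are positive. Trivially $\Lambda\ge1$. With $k_*=\max\{1,k_1,k_2\}$ we get $\Lambda\ge\sqrt{k_*}/6$, while

$$\ell^2\le(k_1+1)\log5+(k_2+1)\log10\le8k_*.$$

This proves the lower bound. □

## 6 Examples and Remarks

### 6.1 The covariance problem

For max-correlation risk measures $\Psi_i=\Psi_{\mu_i}$, formula (3.5) becomes the semidefinite program

$$S(X)=\max\{\operatorname{tr}(\Sigma^{1/2}K)\mid KK^T\preceq\Gamma_{\mu_i},\ 1\le i\le n\}.$$

For log-concave data and fixed $n$, it determines the minimal total risk up to a factor independent of $d$.

If $X$ and all scenario measures in (1.2) are normal, one can take $V=W$ in the proof of Theorem 3.1. Indeed, $UW\le_{\rm cx}N(0,I)$ for every contraction $U$, and $E\,W\cdot\Sigma^{1/2}KW=\operatorname{tr}(\Sigma^{1/2}K)$. Then $R(X)=R_{\rm lin}(X)=S(X)$, so a linear allocation is exactly optimal.

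### 6.2 The role of log-concavity

Let $d=1$ and $n=2$. As in (5.1) we use centered scenarios which are bounded below.

*Scenarios which are not log-concave.* Let $X$ be standard normal, let $P(A)=\varepsilon$, and put $Z=\varepsilon^{-1}1_A-1$. The traders use $\Psi_Z$ and $\Psi_{-Z}$. Both assign to $bX$ the risk $|b|\,t_\varepsilon$, where $t_\varepsilon$ is the mean of $X$ over its upper $\varepsilon$-tail. Thus $R_{\rm lin}(X)=t_\varepsilon\to\infty$ as $\varepsilon\to0$. The allocation $(-X^-,X^+)$ shows that $R(X)\le E|X|$.

*A risk which is not log-concave.* Let $m\ge1$. The first scenario is a standard exponential variable minus $1$, and the second is uniform on $[-m,m]$. Let $X=X'+X''$, where $X'$ is a symmetric random sign and $X''=m^{-1}(e^{m^2}1_A-1)$ for an independent event $A$ of probability $e^{-m^2}$. Then

$$\Psi_1(X')\le1,\qquad\Psi_2(X'')\le1,\qquad\Psi_1(X'')=m,\qquad\Psi_2(X')=m/2.$$

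Hence $R(X)\le2$. Both $X'$ and $X''$ are below $X$ in convex order, so $\Psi_i(X)\ge m/2$ for $i=1,2$. In a linear allocation one trader holds $bX$ with $b\ge\frac12$, and the other has nonnegative risk. Therefore $R_{\rm lin}(X)\ge m/4$.

## References

[A] A quantitative reverse Hargé inequality and applications in convex geometry. Preprint, arXiv:2612.43060.

[B] Convex-order minorants and Gaussian correlation inequalities. Preprint, arXiv:2612.29273.

P. Barrieu and N. El Karoui. Inf-convolution of risk measures and optimal risk transfer. *Finance and Stochastics*, 9:269–298, 2005.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. Preprint, arXiv:2610.05474, 2026.

K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

G. Carlier, R.-A. Dana, and A. Galichon. Pareto efficiency for the concave order and multivariate comonotonicity. *J. Economic Theory*, 147:207–229, 2012.

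Y. Chen. An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture. *Geom. Funct. Anal.*, 31:34–61, 2021.

I. Ekeland, A. Galichon, and M. Henry. Comonotonic measures of multivariate risks. *Mathematical Finance*, 22:109–132, 2012.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 52:1259–1280, 2016.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48:2494–2524, 2020.

D. Filipović and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. *Finance and Stochastics*, 12:423–439, 2008.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.*, 147:185–203, 1990.

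Q. Guan. A note on Bourgain's slicing problem. Preprint, arXiv:2412.09075, 2024.

E. Jouini, W. Schachermayer, and N. Touzi. Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance*, 18:269–292, 2008.

S. Kiesel and L. Rüschendorf. On optimal allocation of risk vectors. *Insurance: Mathematics and Economics*, 47:167–175, 2010.

B. Letwin. The KLS constant is $O(\log^{1/4}n)$. Preprint, arXiv:2607.24164, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358, 2007.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.

A. Müller and M. Scarsini. Stochastic order relations and lattices of probability measures. *SIAM J. Optim.*, 16:1024–1043, 2006.

G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. Preprint, arXiv:2607.29522, 2026.

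R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

L. Rüschendorf. Law invariant convex risk measures for portfolio vectors. *Statistics and Decisions*, 24:97–108, 2006.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36:423–439, 1965.
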